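# How Much Quasi-linearity Does VCG Need? Representation on a Set of Dimension $1-2/m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nehama showed that VCG mechanisms need preferences to be quasi-linear only above a threshold utility level. We ask how small the set of quasi-linear levels can be, when only continuity and monotonicity in money are assumed at the other levels. For deterministic mechanisms with at least two agents, $m\ge3$ alternatives and unrestricted valuations, the least possible packing dimension is exactly $1-2/m$.

For every $\varepsilon>0$ we assign to each valuation a compact set of levels, of measure zero and of dimension at most $1-2/m$. On the resulting domain, every affine maximizer is implemented in dominant strategies by an individually rational mechanism whose payments are within $\varepsilon$ of Clarke's. If the dimension is smaller, every incentive-compatible onto mechanism has an agent who dictates the alternative, at fixed prices, whenever her own type is quasi-linear. This impossibility assumes nothing about payments.

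For integer valuations up to $N$, we determine the number of quasi-linear levels needed for truthful and individually rational welfare maximization. With a subsidy of at most $B\ge1$ per agent, it is $\Theta(N^{1-2/m}+N/B^{2/(m-1)})$.

## 1 Introduction

A designer has to select one of $m$ alternatives for a group of agents whose preferences are private, and wants truthful reporting to be a dominant strategy. If $m\ge3$, preferences are unrestricted and there is no money, the only onto rules available are dictatorships [7, 14].

Money changes this, provided that utilities have the quasi-linear form $v(a)-z$, where $a$ is the alternative and $z$ is the payment. The Vickrey–Clarke–Groves (VCG) mechanisms [3, 9, 15] then implement the affine maximizers of the valuations $v$. By the theorems of Roberts [13] and of Green and Laffont [8], there are no other truthful onto mechanisms.

Quasi-linearity says that the premium an agent would pay to exchange one alternative for another is the same at every utility level. It therefore consists of a continuum of assumptions, one for each level. Two works show that some of them can be dropped.

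Ma, Meir and Parkes [11] define the *parallel* domain, in which the premium is constant for nonnegative payments and individually rational outcomes. They prove that this domain is maximal for individually rational mechanisms without subsidies. They also note that shifting the payments by a constant can accommodate a non-parallel type. Without any constraint on payments, they prove an impossibility for linear utilities with two possible slopes. (For the general theory of implementation with income effects, see [10].)

The work closest to ours is by Nehama [12]. He says that a quasi-linear function *pos-represents* a preference if the two agree on every comparison that involves an outcome of nonnegative utility, and he extends the VCG characterization to such preferences. He reads this as evidence that VCG is a knife-edge phenomenon, which rests on separability and on a continuous scale of fines.

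Both works keep quasi-linearity on a whole interval of levels. We ask how far the half-line in the definition of pos-representation can be thinned before VCG gives way to dictatorship.

### Our Results

We replace the half-line by a closed set $L_v$, which may depend on the valuation $v$. The domain consists of all continuous preferences, strictly decreasing in the payment, that are quasi-linear at these levels. Mechanisms are deterministic, there are at least two agents, and $m\ge3$.

First, no interval is needed. We give each agent a rebate of at most $\varepsilon$ on her Clarke payment, computed from the reports of the others. The mechanism is then truthful for suitable compact sets $L_v$ of packing dimension at most $1-2/m$ (Theorem 1). The domain contains preferences that have income effects at almost every payment. So the maximality theorem of [11] does not survive an arbitrarily small subsidy, even for preferences that are quasi-linear on no interval.

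Second, this dimension is optimal. Suppose that every agent's sets $L_v$ have dimension below $1-2/m$ for a set of valuations of positive measure. Then every truthful onto mechanism has an agent who is a fixed-price dictator whenever her own type is quasi-linear (Theorem 2). We assume neither individual rationality, nor a bound on subsidies, nor measurability of the mechanism.

Third, the same exponent governs a finite problem. For integer valuations up to $N$, we determine the trade-off between the subsidy and the number of quasi-linear levels, up to factors that depend only on $m$ (Theorem 3). With three alternatives and a subsidy of $B\ge 1$, truthful and individually rational welfare maximization needs $\Theta(N^{1/3}+N/B)$ levels.

The rebate uses a known device. Null sets that contain copies of all finite patterns go back to Erdős and Kakutani [5]. Our rebate adapts the digit construction of universal tuples by Alon, Bukh and Sudakov [1, Thm. 2.1]. They also note that a set of dimension $1-1/m$ can contain a translate of every $m$-point set. Our contribution is the link to incentives, which depend only on the levels at which two alternatives tie, and the matching lower bounds for all mechanisms.

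Proofs of the elementary claims are in the appendix.

## 2 Model

There are $n\ge2$ agents and a set $\mathcal A=\{1,\dots,m\}$ of $m\ge3$ alternatives. An *outcome* for an agent is a pair $\langle a,z\rangle$ of an alternative and a payment. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$.

A *type* $t$ is a preference over outcomes, represented by a function $U(a,z)$ that is continuous and strictly decreasing in $z$. As in [11], we assume that for each $a$ there is a payment $v_t(a)$ with
$$U(a,v_t(a))=\min_b U(b,0).$$
We call $v_t$ the *valuation* of $t$. It belongs to
$$V=\{v\in\mathbb R^{\mathcal A}:\min_a v(a)=0\}.$$
For $v\in V$ let $u_v(a,z)=v(a)-z$, and call this number the *level* of $\langle a,z\rangle$. A type is *quasi-linear* if some $u_v$ represents it.

Let $\mathbf 1=(1,\dots,1)$. The map $v\mapsto v-v(m)\mathbf 1$ identifies $V$ with $H=\{d\in\mathbb R^{\mathcal A}:d_m=0\}$. "Almost every valuation" refers to Lebesgue measure on $H$.

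Given type domains $\mathcal T_1,\dots,\mathcal T_n$, a *mechanism* $\langle x,p\rangle$ maps each profile $t$ to an alternative $x(t)$ and payments $p_i(t)$. We call it

- *incentive-compatible* if truthful reporting is a dominant strategy;
- *onto* if $x$ is onto;
- *individually rational* if $p_i(t)\le v_{t_i}(x(t))$ always, that is, no agent is worse off than with her worst alternative for free;
- an *affine maximizer* if there are weights $w_i\ge0$, not all zero, and $c\in\mathbb R^{\mathcal A}$ such that $x(t)$ always maximizes $c_a+\sum_i w_iv_{t_i}(a)$;
- *weakly dictatorial* if there are an agent $i$ and $c\in\mathbb R^{\mathcal A}$ such that $x(t)$ maximizes $c_a+v_{t_i}(a)$ at every profile in which $t_i$ is quasi-linear.

Fix an incentive-compatible mechanism and the reports $t_{-i}$. Each alternative that Agent $i$ can obtain has a single price, since she prefers to pay less. These prices form her *menu*, and she receives a best outcome in it.

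**Theorem (Roberts [13]).** *If every domain is the set of all quasi-linear types, then every incentive-compatible onto mechanism is an affine maximizer.*

The *upper box dimension* of a bounded set $Y$ is $\limsup_{\delta\to0}\log N_\delta(Y)/\log(1/\delta)$, where $N_\delta(Y)$ is the least number of sets of diameter $\delta$ that cover $Y$. The *packing dimension* $\dim_PY$ is the infimum of the numbers $s$ such that $Y$ is a countable union of bounded sets of upper box dimension at most $s$.

We use the following standard facts [6]. The packing dimension of a countable union is the supremum of the dimensions. Lipschitz maps do not increase it, it is subadditive under products, and $\dim_P\mathbb R^k=k$. A subset of $\mathbb R$ with $\dim_P<1$ has measure zero. We also use a special case of Shearer's inequality.

**Theorem (Shearer [2]).** *Let $k\ge2$ and let $X\subset\mathbb Z^k$ be finite. If each projection of $X$ to two coordinates has at most $P$ elements, then $|X|\le P^{k/2}$.*

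## 3 Main Result

**Definition 1 ($L$-representation).** Let $L\subseteq\mathbb R$ be a closed set that contains $0$. The function $u_v$ *$L$-represents* a type $t$ if $u_v$ and $t$ compare two outcomes in the same way whenever at least one of the two has its level in $L$.

For $L=\mathbb R$ this is ordinary representation, and for $L=[0,\infty)$ it is pos-representation by $u_v$. For $L=\{0\}$ it says only that $v=v_t$.

**Claim 1.** *The function $u_v$ $L$-represents $t$ if and only if, for each $\ell\in L$, the type $t$ is indifferent among the $m$ outcomes of level $\ell$. In that case $v_t=v$, and for $\ell\in L$ every outcome of level at least $\ell$ is weakly preferred to every outcome of level at most $\ell$.*

Away from $L$, the preference can be bent in favor of any alternative.

**Claim 2.** *Let $J$ be a bounded open interval disjoint from $L$, let $y,y'\in J$, and let $b\in\mathcal A$. Then $u_v$ $L$-represents a type with a utility function $U$ such that $U(b,v(b)-y)>y'$, and $U=u_v$ except at outcomes $\langle b,z\rangle$ whose level is in $J$.*

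**Definition 2 (Level assignment).** A *level assignment* is a family $\mathcal L=(L_v)_{v\in V}$ of closed sets that contain $0$. Its domain $\mathcal T(\mathcal L)$ consists of all types that are $L_v$-represented by $u_v$ for some $v\in V$.

Every such domain contains all the quasi-linear types.

### The mechanism

Fix $\varepsilon>0$ and positive *scales* $\delta_1,\delta_2,\dots$ with $\delta_1=\varepsilon/2$ and $\delta_{k+1}\le\delta_k/2$. The alternatives own the scales in turn, and the admissible prices of $a$ form the closed set
$$C_a=\{z\in\mathbb R:\operatorname{dist}(z,\delta_k\mathbb Z)\le\delta_{k+1}\text{ for all }k\equiv a \pmod m\}.$$

**Claim 3.**

1. *For every $\kappa\in\mathbb R^{\mathcal A}$ there is $r\in[0,\varepsilon]$ such that $\kappa_a-r\in C_a$ for all $a$.*
2. *If $\delta_k=\varepsilon/(k+1)!$, then $\dim_PC_a\le1-1/m$. Moreover, for $a\ne b$ and all $\alpha,\beta\in\mathbb R$,*
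$$\dim_P\big((\alpha-C_a)\cap(\beta-C_b)\big)\le1-2/m.$$

Write $r(\kappa)$ for the least $r$ in part 1.

**Mechanism 1.** The parameters are weights $w_i\ge0$, not all zero, and $c\in\mathbb R^{\mathcal A}$. Let $v_1,\dots,v_n$ be the valuations of the reported types.

- Choose a maximizer $a^\star$ of $c_a+\sum_iw_iv_i(a)$, breaking ties by a fixed order.
- If $w_i=0$, Agent $i$ pays nothing.
- If $w_i>0$, let $W(a)=c_a+\sum_{j\ne i}w_jv_j(a)$, and let
$$\kappa_a=\frac{\max_bW(b)-W(a)}{w_i}$$
be her Clarke prices. She pays $\kappa_{a^\star}-r(\kappa)$.

**Theorem 1.** *Let $\varepsilon>0$ and $\delta_k=\varepsilon/(k+1)!$. There is a level assignment $\mathcal L$ with*
$$L_v\subseteq[0,\max v+\varepsilon]\qquad\text{and}\qquad\dim_PL_v\le1-\frac2m\qquad\text{for all }v\in V,$$
*such that for all $n$, $w$ and $c$, Mechanism 1 is incentive-compatible and individually rational on $\mathcal T(\mathcal L)^n$. Its payments are at least $-\varepsilon$ and lie in a fixed set of packing dimension at most $1-1/m$.*

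The domain contains every type that some $u_v$ pos-represents. The following example shows that it also contains types of a very different kind.

**Example 1.** Let
$$U(a,z)=y+\frac a{2m}\operatorname{dist}(y,L_v),\qquad\text{where } y=v(a)-z.$$
This function is strictly decreasing in $z$, and by Claim 1 its type is in $\mathcal T(\mathcal L)$. For $a\ne b$, define $z'$ by $U(a,z)=U(b,z')$. Since $L_v$ is a closed null set, for almost every $z$ we have
$$\frac{dz'}{dz}=\frac{2m\pm a}{2m\pm b}\ne1,$$
for some choice of the two signs. So the premium $z-z'$ is constant on no interval. No quasi-linear function pos-represents this type, and if $v$ has two positive entries then the type is not parallel.

To prove the theorem, we place a level of $L_v$ between any two outcomes that the agent may have to compare.

**Claim 4.** *For closed sets $X,Y\subseteq\mathbb R$ there is a closed set $\operatorname{Sep}(X,Y)\subseteq X\cup Y$ with two properties. It is the union of $X\cap Y$ and a countable set, and it meets every compact interval that meets both $X$ and $Y$.*

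*Proof of Theorem 1.* For $v\in V$ put $X_a=v(a)-C_a$ and
$$L_v=\{0\}\cup\Big([0,\max v+\varepsilon]\cap\bigcup_{a\ne b}\operatorname{Sep}(X_a,X_b)\Big).$$
This set is compact, and Claims 3 and 4 give $\dim_PL_v\le1-2/m$. All payments are at least $-\varepsilon$ and lie in $\bigcup_aC_a$, which contains $0$.

An agent of weight zero pays nothing and has no influence. Consider an agent of positive weight with valuation $v$. The prices $\pi_a=\kappa_a-r(\kappa)$ do not depend on her report, and every report gives her an outcome $\langle b,\pi_b\rangle$. Its level is $y_b=v(b)-\pi_b\in X_b$.

A truthful report gives an alternative $a^\star$ that maximizes $y_b$. Some Clarke price is zero and none is negative, so
$$0\le y_{a^\star}\le\max v+\varepsilon.$$
The first inequality is individual rationality.

Now let $b\ne a^\star$. If $y_b\le0$, the interval $[y_b,y_{a^\star}]$ contains $0\in L_v$. Otherwise it lies in $[0,\max v+\varepsilon]$ and meets both $X_b$ and $X_{a^\star}$, so again it meets $L_v$. By Claim 1, the agent weakly prefers $\langle a^\star,\pi_{a^\star}\rangle$ to $\langle b,\pi_b\rangle$. ∎

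### The lower bound

We now show that neither exponent in Theorem 1 can be lowered.

**Theorem 2.** *Let $\mathcal T_i=\mathcal T(\mathcal L^i)$ for arbitrary level assignments $\mathcal L^1,\dots,\mathcal L^n$. Let $\langle x,p\rangle$ be incentive-compatible, onto and not weakly dictatorial. Then its restriction to quasi-linear profiles is an affine maximizer with at least two positive weights. For each agent $i$ of positive weight:*

*(a) $\dim_PL^i_v\ge1-2/m$ for almost every valuation $v$;*

*(b) the set of values of $p_i$ has packing dimension at least $1-1/m$.*

Mechanism 1 with equal weights is onto and is not weakly dictatorial, so the two theorems give an exact threshold.

**Corollary 1.** *For $s\ge0$, the following are equivalent.*

1. *Some level assignment $\mathcal L$ with $\dim_PL_v\le s$ for all $v$ admits an incentive-compatible onto mechanism on $\mathcal T(\mathcal L)^n$ that is not weakly dictatorial.*
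2. *$s\ge1-2/m$.*

The proof studies the levels at which two alternatives tie. For a set $\Gamma\subseteq\mathbb R^{\mathcal A}$ of price vectors, $v\in\mathbb R^{\mathcal A}$ and $a\neq b$, define
$$S^{ab}_v=\{v(a)-\pi_a:\ \pi\in\Gamma,\ \operatorname{argmax}(v-\pi)=\{a,b\}\}.$$
Adding a constant to $v$ only translates this set. The next claim says that however the menus are normalized, there are many such levels.

**Claim 5.** *Let $\Gamma$ be a closed set that meets every line parallel to $\mathbf 1$. Then for almost every $v\in H$ there are $a\ne b$ with $\dim_PS_v^{ab}\ge1-2/m$.*

*Proof.* For $d\in H$ let $\gamma(d)=\min\{|y|:d+y\mathbf 1\in\Gamma\}$. This function is lower semicontinuous. Put $\pi(d)=d+\gamma(d)\mathbf 1$ if this point is in $\Gamma$, and $\pi(d)=d-\gamma(d)\mathbf 1$ otherwise. Then $\pi:H\to\Gamma$ is Borel, and $\pi_a(d)-\pi_b(d)=d_a-d_b$.

Fix a unit cube $Q\subset H$ and a number $0<\sigma<1-2/m$. For $a<b$, an *$ab$-slice* is a set $\{d\in H:d_a-d_b=e\}$. Let $\lambda$ denote $(m-2)$-dimensional Lebesgue measure on slices.

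For $\delta=2^{-k}$, divide the part of each $ab$-slice that lies in $Q$ into *$k$-cells*, according to the integer $\lfloor\pi_a(d)/\delta\rfloor$. Call a cell *heavy* if its measure is at least $\delta^\sigma$, and *light* otherwise. Each slice has $O(\delta^{-\sigma})$ heavy $k$-cells. By Fubini's theorem, the measure of the cell containing $d$ is a Borel function of $d$.

*Step 1: almost every point is often in a light cell.* Let $E_k$ be the set of $d\in Q$ whose $k$-cells are heavy for all pairs $a<b$. Let $G$ be a translate of the lattice $\delta\mathbb Z^{m-1}$ in $H$, and put
$$X=\{(\lfloor\pi_a(d)/\delta\rfloor)_{a\in\mathcal A}:d\in E_k\cap G\}.$$
A point of $X$ determines each $d_a=\pi_a(d)-\pi_m(d)$ to within $\delta$. Hence $|E_k\cap G|=O(|X|)$.

Consider the projection of $X$ to the coordinates $a<b$. On $G\cap Q$, the difference $d_a-d_b$ takes $O(1/\delta)$ values. For each of them, heaviness leaves $O(\delta^{-\sigma})$ values for coordinate $a$. These two data leave at most two values for coordinate $b$. So the projection has $O(\delta^{-1-\sigma})$ elements, and Shearer's inequality gives
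$$|E_k\cap G|=O\big(\delta^{-(1+\sigma)m/2}\big).$$
Averaging over the translates $G$, the volume of $E_k$ is
$$O\big(\delta^{\,m-1-(1+\sigma)m/2}\big)=O\big(\delta^{\frac m2(1-\frac2m-\sigma)}\big).$$
This is summable in $k$. Let $Z_{ab}$ be the Borel set of points of $Q$ whose $k$-cell for the pair $ab$ is light for infinitely many $k$. By the Borel–Cantelli lemma, the sets $Z_{ab}$ cover almost all of $Q$.

*Step 2: sets of small dimension miss almost all of $Z_{ab}$.* We show that if $\dim_PY<\sigma$, then
$$\{d\in Z_{ab}:\pi_a(d)\in Y\}\quad\text{is $\lambda$-null in every $ab$-slice.}$$
By taking countable unions, we may assume that $Y$ is bounded and has upper box dimension less than some $\sigma'<\sigma$. For large $k$, the set $Y$ meets at most $\delta^{-\sigma'}$ intervals $[j\delta,(j+1)\delta)$. In a fixed slice, the light $k$-cells that correspond to these intervals have total measure at most $\delta^{\sigma-\sigma'}$, which is summable in $k$. Every point in question lies in such a cell for infinitely many $k$, so Borel–Cantelli applies again.

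*Step 3: conclusion.* For $v\in H$ let
$$O_v=\{d\in H:\operatorname{argmax}(v-d)=\{a,b\}\}.$$
This is a nonempty open cone with apex $v$ in the $ab$-slice through $v$, and it is a translate of $O_0$. By Lebesgue's density theorem, $\lambda(O_v\cap Z_{ab})>0$ for $\lambda$-almost every $v\in Z_{ab}$ in each slice. The function $v\mapsto\lambda(O_v\cap Z_{ab})$ is Borel, so by Fubini's theorem it is positive for almost every $v\in Z_{ab}$.

Every $d\in O_v$ satisfies $\pi_a(d)\in v(a)-S_v^{ab}$. By Step 2, therefore, $\dim_PS_v^{ab}\ge\sigma$ for almost every $v\in Z_{ab}$. By Step 1, $\max_{a<b}\dim_PS_v^{ab}\ge\sigma$ almost everywhere in $Q$. Finally, cover $H$ by countably many cubes and let $\sigma$ increase to $1-2/m$ along a sequence. ∎

*Proof of Theorem 2.*

*Step 1: reduction to Roberts' theorem.* If $x(t)=a$, we can replace any one type by a quasi-linear type without changing the alternative. Indeed, $a$ is in that agent's menu, and a quasi-linear type that values $a$ highly enough must receive it.

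Replacing all the types in turn shows that the restriction to quasi-linear profiles is onto. By Roberts' theorem it is an affine maximizer, with parameters $w$ and $c$. Suppose only $w_i$ is positive. At any profile with $t_i$ quasi-linear, replacing the other types shows that $x(t)$ maximizes $c_a/w_i+v_{t_i}(a)$. The mechanism would then be weakly dictatorial. So at least two weights are positive.

*Step 2: the menus.* Fix $i\neq j$ with $w_i,w_j>0$, and give all other agents the quasi-linear type of valuation zero. Let $\pi^s$ be the menu of Agent $i$ when Agent $j$ is quasi-linear with valuation $s$. It contains every alternative, and
$$\pi^s_a-\pi^s_b=\frac{c_b-c_a-w_j\,(s(a)-s(b))}{w_i}.\tag{1}$$
To see this, let $e$ be the right-hand side and let $\eta>0$. Take quasi-linear types of Agent $i$ that value $a$ and $b$ far above the other alternatives. Such a type receives $a$ if $v(a)-v(b)=e+\eta$, and $b$ if $v(a)-v(b)=e-\eta$. Hence $|\pi^s_a-\pi^s_b-e|\le\eta$.

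By (1), the set $\{\pi^s:s\in V\}$ meets every line parallel to $\mathbf 1$ exactly once. If $F$ is the set of values of $p_i$, the linear map $\pi\mapsto\pi-\pi_m\mathbf 1$ therefore sends $F^m$ onto $H$. So $m\dim_PF\ge m-1$, which is (b). This product argument is the one used in [4].

Let $\Gamma$ be the closure of $\{\pi^s:s\in V\}$. It has the following property.

> (M) If a type $t\in\mathcal T_i$ has the unique best choice $b$ at prices $\rho\in\Gamma$ and the unique best choice $a\neq b$ at prices $\rho'\in\Gamma$, then $\rho_a-\rho_b\ge\rho'_a-\rho'_b$.

Types are continuous, so a violation of (M) persists under small changes of $\rho$ and $\rho'$. It thus suffices to consider $\rho=\pi^s$ and $\rho'=\pi^{s'}$. When Agent $i$ reports $t$, Agent $j$ obtains $b$ by reporting $s$ and $a$ by reporting $s'$. Adding her two incentive constraints gives $s(a)-s(b)\le s'(a)-s'(b)$. By (1), this is (M).

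*Step 3: tie levels belong to $L_v^i$.* Fix $a\ne b$. Let $D$ be the countable set of the numbers
$$\inf\{\rho_a-\rho_b:\rho\in\Gamma\cap\Omega\},$$
where $\Omega$ ranges over the open boxes with rational corners that meet $\Gamma$. If $\pi\in\Gamma$ and $\pi_a-\pi_b\notin D$, then every neighborhood of $\pi$ contains a point $\rho\in\Gamma$ with $\rho_a-\rho_b<\pi_a-\pi_b$. We show that
$$v(a)-v(b)\notin D\ \text{ and }\ |S_v^{ab}|\ge2\quad\Longrightarrow\quad S_v^{ab}\subseteq L_v^i.\tag{2}$$

Write $e=v(a)-v(b)$, and suppose that $\ell\in S_v^{ab}\setminus L_v^i$. Take another level $\ell'\in S_v^{ab}$, and let $\pi,\pi'\in\Gamma$ be prices that give these two levels. Choose a bounded open interval $J\ni\ell$ that misses $L_v^i$ and whose closure misses $\ell'$. Let $t\in\mathcal T_i$ be the type given by Claim 2 with $y=y'=\ell$.

At $\pi$, and hence near $\pi$, the unique best choice of $t$ is $b$. Choose such a nearby point $\rho\in\Gamma$ with $\rho_a-\rho_b<e$.

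Near $\pi'$, the utility of $t$ coincides with $u_v$, and $a$ and $b$ are better than all other alternatives. Choose $\rho'\in\Gamma$ in this neighborhood with
$$\rho_a-\rho_b<\rho'_a-\rho'_b<e.$$
At $\rho'$ the unique best choice of $t$ is $a$. This contradicts (M) and proves (2).

Almost every $v$ satisfies $v(a)-v(b)\notin D$ for every pair and its set $D$. By Claim 5, for almost every $v$ some $S_v^{ab}$ has dimension at least $1-2/m>0$, and in particular has two points. Part (a) now follows from (2). ∎

### Integer valuations

Let $V_N=V\cap\{0,\dots,N\}^{\mathcal A}$. Define level assignments and their domains as before, with $V_N$ in place of $V$. Payments and levels may still be real numbers.

Let $K(N,B)$ be the least $K$ for which some assignment with $|L_v|\le K$ for all $v\in V_N$ admits a mechanism on $\mathcal T(\mathcal L)^n$ that

- is incentive-compatible and individually rational,
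- always chooses a maximizer of $\sum_iv_{t_i}(a)$, and
- has all payments at least $-B$.

**Theorem 3.** *For $n\ge2$, $m\ge3$, $N\ge1$ and $1\le B\le\infty$,*
$$K(N,B)=\Theta\Big(N^{1-2/m}+\frac N{B^{2/(m-1)}}\Big),$$
*with constants that depend only on $m$. The lower bound $\Omega(N^{1-2/m})$ holds also without individual rationality.*

*Proof. Upper bound.* Let $g=\lfloor\min\{N^{1/m},B^{1/(m-1)}\}\rfloor$ and $R=g^{m-1}$, so that $R\le\min\{B,N\}$. For $0\le j\le m-2$ let
$$D_j=\{z\in\mathbb Z:(z\bmod g^{j+1})<g^j\}.$$
For each $f\in\mathcal A$, fix a bijection $j_f:\mathcal A\to\{0,\dots,m-1\}$ with $j_f(f)=m-1$.

We use Mechanism 1 with $w_i=1$ and $c=0$, but with a different rebate. The Clarke prices $\kappa$ are now integers. Let $f$ be the first alternative with $\kappa_f=0$. Choose $r\in\{0,\dots,R-1\}$ such that
$$\kappa_a-r\in D_{j_f(a)}\qquad\text{for all }a\ne f.$$
To find it, write $r=\sum_{j=0}^{m-2}r_jg^j$ with $0\le r_j<g$. Whether $\kappa_a-r\in D_j$ depends only on $r_0,\dots,r_j$, and given the earlier digits, one value of $r_j$ achieves it.

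Fix $v$ and $f$. The level of $a\ne f$ lies in $X_a=v(a)-D_{j}$, where $j=j_f(a)$. This set consists of *blocks* of $g^j$ consecutive integers, repeated with period $g^{j+1}$. The level of $f$ lies in the single block $X_f=\{v(f),\dots,v(f)+R-1\}$.

Put $0$ in $L_v$. Next, take each $f$, each pair with $j_f(a)<j_f(b)=j$, and each block $I$ of $X_b$ that meets $[0,N+R]$. Add to $L_v$ the two ends of $I$ and the set $I\cap X_a$.

The period of $X_a$ divides $g^j$, so $|I\cap X_a|=g^{j-1}$, and each block contributes at most $3g^{j-1}$ points. If $b\ne f$, there are $O(N/g^{j+1})$ blocks. If $b=f$, there is one block, and $g^{j-1}=g^{m-2}\le N/g^2$. Hence $|L_v|=O(N/g^2)$, which is the required order.

Let $y\in X_a$, and let $y'\in[0,N+R]$ lie in a block $I$ of $X_b$. If $y\in I$, then $y\in L_v$. Otherwise an end of $I$ lies between $y$ and $y'$. So whenever two alternatives in a menu have levels in $[0,N+R]$, a point of $L_v$ lies weakly between these levels. The truthful level is the highest in the menu and lies in $[0,N+R]$, and $0$ separates it from any negative level. Claim 1 gives incentive compatibility. Individual rationality and the bound on payments hold because $0\le r<R\le B$.

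*Lower bound.* Since $K\ge1$, we may assume $N\ge12$. Put $M=\lfloor N/4\rfloor$, so that $3M+3\le N$, and let
$$G=\{1,\dots,M\}^{m-1}\times\{0\}.$$
For $d\in G$, give Agent 2 the quasi-linear type of valuation $(\max d)\mathbf 1-d$, and give Agents $3,\dots,n$ the quasi-linear type of valuation zero. Every type of Agent 1 with valuation $v$ then receives a maximizer of $v-d$. Let $\pi(d)$ be her menu.

Fix $a\ne b$ and let $e=d_a-d_b$. Define $v^\pm\in V_N$ by
$$v^\pm(b)=2M+2,\qquad v^\pm(a)=2M+2+e\pm1,$$
and zero elsewhere. Types of valuation $v^+$ receive $a$, and types of valuation $v^-$ receive $b$. So the menu contains every alternative, and the incentive constraints of the two quasi-linear types give
$$|\pi_a(d)-\pi_b(d)-e|\le1.\tag{3}$$

By (3), the levels $y_a=v^+(a)-\pi_a(d)$ and $y_b=v^+(b)-\pi_b(d)$ satisfy $0\le y_a-y_b\le2$. The interval $[y_b,y_a]$ must meet $L_{v^+}$. Otherwise Claim 2 would give a type of valuation $v^+$ that strictly prefers $\langle b,\pi_b(d)\rangle$ to the outcome it receives. Thus $\pi_a(d)$ is within $2$ of one of at most $K$ numbers, which depend only on $a$, $b$ and $e$.

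Let $X=\{(\lfloor\pi_a(d)\rfloor)_{a\in\mathcal A}:d\in G\}$. There are $O(N)$ values of $e$, so by the last paragraph and (3), each projection of $X$ to two coordinates has $O(NK)$ elements. By (3) with $b=m$, each point of $X$ arises from $O(1)$ points $d$. Hence $|X|=\Omega(N^{m-1})$. Shearer's inequality gives $N^{m-1}=O((NK)^{m/2})$, that is, $K=\Omega(N^{1-2/m})$.

Finally, let $B<\infty$. A type of valuation zero receives alternative $m$, so individual rationality gives $-B\le\pi_m(d)\le0$. Deleting the last coordinate from $X$ therefore leaves $\Omega(N^{m-1}/B)$ points. Shearer's inequality in $m-1\ge2$ coordinates gives
$$N^{m-1}/B=O\big((NK)^{(m-1)/2}\big),$$
that is, $K=\Omega(N/B^{2/(m-1)})$. ∎

## 4 Discussion

The term of a Groves payment that depends only on the other agents has no effect on the incentives of a quasi-linear agent. For other agents, it determines the levels at which alternatives are compared. Choosing it well removes almost all of the quasi-linearity assumption, and a set of dimension $1-2/m$ is what must remain.

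Our lower bounds concern a designer who knows nothing about preferences outside the sets $L_v$. They do not apply to domains with a known functional form, such as $v(a)-\phi(z)$ for a known $\phi$, as discussed in [12].

### 4.1 The subsidy

Theorem 1 fails for $\varepsilon=0$. If the sets $L_v$ are null, Example 1 supplies non-parallel types, and [11, Thm. 3] leaves only fixed-price dictatorships among the onto mechanisms.

The subsidy also limits the size of the income effects that our construction permits. By Claim 3, every closed interval of length $\varepsilon$ meets each $C_a$, so the bounded gaps of $L_v$ have length at most $\varepsilon$. Inside a gap, the marginal utilities of money are unrestricted. Theorem 3 describes what a larger subsidy buys, and shows that a subsidy beyond $N^{1-1/m}$ improves the number of levels by at most a constant factor.

### 4.2 The scale of fines

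Nehama [12] attributes the truthfulness of VCG to the designer's ability to fine on a continuous scale. By Theorem 1, a closed null set of fines suffices, and by Theorem 2(b) its least packing dimension is $1-1/m$. It is only the differences between fines that must range over all real numbers.

The price of thin level sets is a discontinuous payment rule. This explains why intervals appear in earlier work based on Clarke's payments.

**Claim 6.** *In the setting of Theorem 2, suppose that the menu $\pi^s$ of Agent $i$, defined in Step 2 of its proof, is continuous in $s$ on a nonempty open set. Then some $L_v^i$ contains a nondegenerate interval.*

### 4.3 Other notions of size

There is no positive threshold for Hausdorff dimension. Take $\delta_k=\varepsilon2^{-k!}$. For $k\equiv a\pmod m$, a bounded part of $C_a$ is covered by a constant times $1/\delta_k$ intervals of length $2\delta_{k+1}$. Since $\delta_{k+1}^s/\delta_k\to0$ for every $s>0$, each $C_a$ has Hausdorff dimension zero, and so does each $L_v\subseteq\{0\}\cup\bigcup_aX_a$. The proof of incentive compatibility and individual rationality is unchanged. On the other hand, Theorem 2 shows that countable sets of levels never suffice for real valuations.

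## A Proof of Claims 1 and 2

*Claim 1.* An $L$-representation clearly makes the outcomes of each level $\ell\in L$ indifferent. Conversely, assume these indifferences. An outcome of level $\ell\in L$ compares with $\langle b,z\rangle$ as $\langle b,v(b)-\ell\rangle$ does. By strict monotonicity in money, that comparison agrees with $u_v$. The statement about outcomes on the two sides of $\ell$ follows by transitivity.

Finally, choose $b$ with $v(b)=0$. For every $a$,
$$\langle a,0\rangle\succcurlyeq\langle a,v(a)\rangle\sim\langle b,0\rangle.$$
So $b$ is a worst alternative at zero payment, and $v_t=v$. ∎

*Claim 2.* Let $\psi$ be an increasing homeomorphism of $\mathbb R$ that is the identity outside $J$ and has $\psi(y)>y'$. Put $U(b,z)=\psi(v(b)-z)$, and $U(a,z)=v(a)-z$ for $a\ne b$. Since $\psi$ fixes every point of $L$, including $0$, this is a type of valuation $v$, and Claim 1 applies. ∎

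## B Proof of Claim 3

*Part 1.* We build nested closed intervals $I_k$ of length $2\delta_k$, starting from $I_1=[0,\varepsilon]$. Let $a\equiv k\pmod m$. The middle half of $I_k$ has length $\delta_k$, so it contains a point $y$ with $\kappa_a-y\in\delta_k\mathbb Z$. Put $I_{k+1}=[y-\delta_{k+1},y+\delta_{k+1}]$. This interval lies in $I_k$ because $\delta_{k+1}\le\delta_k/2$. The common point $r$ of all the intervals satisfies every constraint.

*Part 2.* Let $\Lambda$ be a union of $h$ residue classes modulo $m$, and let $\theta_k$ be arbitrary reals. We show that
$$Y=\{y:\operatorname{dist}(y-\theta_k,\delta_k\mathbb Z)\le\delta_{k+1}\text{ for all }k\in\Lambda\}$$
has $\dim_PY\le1-h/m$. The cases $h=1$ and $h=2$ give the claim.

Any interval of length $\delta_k$ is covered by $k+2$ intervals of length $\delta_{k+1}$. If $k\in\Lambda$, it meets at most three of the intervals of length $2\delta_{k+1}$ allowed by the $k$th constraint. In that case six intervals of length $\delta_{k+1}$ cover its intersection with $Y$.

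So the part of $Y$ in an interval of length $\delta_1$ is covered by at most
$$6^k\prod_{j<k,\ j\notin\Lambda}(j+2)$$
intervals of length $\delta_k$. The logarithm of this number is $(1-h/m+o(1))\,k\log k$. Both $\log(1/\delta_k)$ and $\log(1/\delta_{k-1})$ are $(1+o(1))\,k\log k$. Hence this part of $Y$ has upper box dimension at most $1-h/m$, and $Y$ is a countable union of such parts. ∎

## C Proof of Claim 4

Call a bounded component of $\mathbb R\setminus(X\cup Y)$ *mixed* if one of its ends is in $X$ and the other is in $Y$. Let $\operatorname{Sep}(X,Y)$ consist of $X\cap Y$ and the left ends of the mixed components. There are countably many such components.

If the left ends of distinct mixed components converge, their lengths tend to zero, because the components are disjoint. The limit is then in $X\cap Y$. So the set is closed.

Let $I$ be a compact interval that meets $X$ and $Y$ but not $X\cap Y$. A closest pair of points from $X\cap I$ and $Y\cap I$ bounds a mixed component, whose left end is in $I$. ∎

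## D Proof of Claim 6

By (1), we can index the menus by $d\in H$, letting $\pi(d)$ be the one on the line $d+\mathbb R\mathbf 1$. By assumption, $\pi$ is continuous on an open ball $\Omega\subset H$.

Suppose that for all $a\ne b$, the price $\pi_a$ is constant on each set $\{d\in\Omega:d_a-d_b=e\}$. Since $m\ge3$, each $\pi_a$ is then constant along two distinct families of parallel hyperplanes, whose directions together span $H$. So $\pi$ is locally constant. This is impossible, since $\pi(d)$ determines $d$.

Hence some $\pi_a$ is nonconstant on a closed segment in $\Omega$ along which $d_a-d_b$ has a fixed value $e$. By continuity, we may translate the segment slightly so that $e$ avoids the countable set $D$ in (2). Choose $v\in V$ with $v(a)-v(b)=e$ and with $v(a)$ and $v(b)$ far above the other entries. Then $\operatorname{argmax}(v-\pi(d))=\{a,b\}$ along the segment, so $S_v^{ab}$ contains a nondegenerate interval. By (2), so does $L_v^i$. ∎
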